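\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of the Regret Bounds for the Dark Pool Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We revisit the adversarial \emph{dark pool} problem of Agarwal,
  Bartlett and Dama. We derive their optimal regret bound for fractional
  allocations from one elementary inequality between consecutive
  weights. The inequality is affine in the feedback, so taking its
  expectation also gives their bounds for integral allocations, in
  sharper form and for a simpler algorithm. No gradient estimator,
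  forced exploration or variance correction is needed. A separate short
  argument brings the integral regret within a logarithmic factor of
  their lower bound.
\end{abstract}

\section{Introduction}

This paper is about splitting orders among \emph{dark pools}. In each of
$T$ rounds a trader divides at most $V$ shares among $K$ venues. A venue
fills what its hidden liquidity permits and reports only the amount
filled. The feedback is therefore \emph{censored}: a complete fill does
not reveal whether one more share would have been taken.

The main theorem of \citet{abd} (their Theorem~1) says that, when shares
are divisible, an exponentiated gradient algorithm has regret at most
$3V\sqrt{T\ln K}$ against any adversary. This rate is optimal. Most of
their analysis goes into the counterpart for indivisible shares. There
they obtain expected regret $O((VTK)^{2/3}(\ln K)^{1/3})$ against an
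oblivious adversary (their Theorem~3). With high probability they obtain
$\widetilde O(V(TK)^{2/3})$ against an oblivious adversary and
$\widetilde O(V^2(TK)^{2/3})$ against an adaptive one (their Theorem~4
and Corollary~1). The argument uses an inductive construction of a
rounding distribution, forced exploration, a two-case importance-weighted
gradient estimator, a variance correction and a series of concentration
lemmas.

We deduce all of these bounds from a single inequality,
Lemma~\ref{lem:ratio}, for the ratio of two consecutive values of one
weight. Multiplying it over the rounds proves the fractional theorem,
with the original algorithm, step size and constant. For integral
allocations we round, and keep the same update rule, but act on an
unfilled order only when the random offset used in the rounding is small.
Since the inequality is affine in the feedback, the same proof goes
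through in conditional expectation. It now bounds an exponential moment,
and so covers expectation, high probability and adaptive adversaries
together.

Two points about the integral results should be noted. They concern our
algorithm, and not Algorithm~2 of \citet{abd}. They also contain a term of
order $V\sqrt{T\ln K}$ that is absent from Theorem~3 of that paper. No
algorithm can avoid this term, and it is dominated by their bound wherever
their proof applies.

Section~\ref{sec:setup} fixes the model and discusses earlier work.
Section~\ref{sec:frac} proves the fractional bound and its optimality, and
Section~\ref{sec:int} proves the integral bounds.
Section~\ref{sec:sqrt} is a supplement, not needed for any of these, in
which a more expensive algorithm improves $T^{2/3}$ to $\sqrt T$.

\section{Setup and Related Work}
\label{sec:setup}

Let $K\ge2$. In round $t$ the adversary chooses a volume
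$V_t\in\{0,\dots,V\}$ and liquidities $s_{t,1},\dots,s_{t,K}\ge0$. The
learner sees $V_t$, chooses $a_t\in[0,\infty)^K$ with
$\sum_ia_{t,i}\le V_t$, and observes $\min(a_{t,i},s_{t,i})$ for each $i$.
An \emph{adaptive} adversary may use everything that happened before round
$t$. An \emph{oblivious} one fixes all its choices in advance.

A comparator $q=(q^1,\dots,q^V)$ assigns to each unit $v$ a probability
vector $q^v$ on the venues, and allocates $u_t=\sum_{v\le V_t}q^v$ in
round $t$. This includes the strategies that send each unit to a fixed
venue. The regret is
\[
  R_T=\max_q\sum_{t=1}^T\sum_{i=1}^K
  \bigl[\min(u_{t,i},s_{t,i})-\min(a_{t,i},s_{t,i})\bigr].
\]
Write $W_t(a)=\sum_i(a_i-s_{t,i})_+$ for the number of shares that an
allocation $a$ leaves unfilled. Our algorithms allocate all $V_t$ shares,
so for them
\[
  R_T=\max_q\sum_{t=1}^T\bigl[W_t(a_t)-W_t(u_t)\bigr].
\]

The problem was introduced by \citet{gknv} for iid liquidities. The
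adversarial model and the idea of keeping one weight vector per unit are
due to \citet{abd}, the work closest to ours. In inventory control,
\citet{hr} treat discrete censored demand by gradient methods, given an
extra signal that reports lost sales. \citet{lmn} do without that signal
by combining exponential weights with a tailored cost estimator. Their
bounds extend to several locations and improve $T^{2/3}$ to
$\sqrt{T\log T}$, for expected regret against a fixed allocation and
oblivious demands. Here the feasible set changes with $V_t$ and, except in
Section~\ref{sec:sqrt}, the adversary may adapt. Stochastic models of
censored allocation have recently been studied by \citet{bccc} and
\citet{mfpsp}.

Our tools are classical. The update is that of weighted majority and Hedge
\citep{lw,fs}, and the proof of Theorem~\ref{thm:frac} is a rearrangement
of their potential argument. On its own it saves little over the textbook
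analysis, namely a Taylor estimate. The larger saving is that in this form
it also proves the integral bounds. The rounding is the systematic
sampling of \citet{madow}, which has been used in online learning by
\citet{mspi}, among others. Updating on a random fraction of the rounds
comes from label efficient prediction \citep{cls}. Underestimating losses
in place of exploring is the idea of implicit exploration
\citep{knvm,neu}. Our lower bound uses the block construction of
\citet{bps}. Section~\ref{sec:sqrt} uses entropic projection onto an
assignment polytope, as do \citet{hw} and \citet{krs}.

\section{Optimal regret for fractional allocations}
\label{sec:frac}

\subsection{Algorithm and upper bound}

Each unit $v$ keeps a probability vector $x_t^v$ on the venues. After each
round some venues are \emph{flagged}, and the units in use reduce their
weights on those venues.

\begin{algorithm}[htb]
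\begin{algorithmic}
  \STATE \textbf{Input} $\alpha>0$. Start from $x_{1,i}^v=1/K$ for all $v,i$.
  \FOR{$t=1,\dots,T$}
  \STATE Play $a_t=y_t$, where $y_t=\sum_{v\le V_t}x_t^v$.
  \STATE Set the flags $z_{t,i}=\ind(a_{t,i}>s_{t,i})$.
  \STATE Let $x_{t+1,i}^v\propto x_{t,i}^v/(1+\alpha z_{t,i})$ for
  $v\le V_t$, and $x_{t+1}^v=x_t^v$ for $v>V_t$.
  \ENDFOR
\end{algorithmic}
\caption{Fractional allocations}
\label{alg:frac}
\end{algorithm}

With $\alpha=e^\eta-1$ this is exactly Algorithm~1 of \citet{abd} with
learning rate $\eta$, since their gradient is $1-z_{t,i}$.

\begin{lemma}
  \label{lem:ratio}
  However the flags $z_t\in\{0,1\}^K$ are chosen, for all $v\le V_t$ and
  all $i$,
  \[
    \frac{x_{t,i}^v}{x_{t+1,i}^v}
    \le 1+\alpha z_{t,i}-(\alpha-\alpha^2)\ip{x_t^v}{z_t}.
  \]
\end{lemma}
\begin{proof}
  The ratio equals
  $(1+\alpha z_{t,i})\bigl(1-\frac{\alpha}{1+\alpha}\ip{x_t^v}{z_t}\bigr)$,
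  the second factor being the normalizing constant. Expand, drop the
  nonpositive cross term, and use
  $\frac{\alpha}{1+\alpha}\ge\alpha-\alpha^2$.
\end{proof}

\begin{theorem}
  \label{thm:frac}
  For all volumes and liquidities, Algorithm~\ref{alg:frac} has
  $R_T\le V\left(\frac{\ln K}{\alpha}+\alpha T\right)$.
\end{theorem}
\begin{proof}
  Let $\rho_i^v=\sum_{t:V_t\ge v}\bigl(\ip{x_t^v}{z_t}-z_{t,i}\bigr)$. We
  have $W_t(y_t)=\ip{z_t}{y_t-s_t}$ and $W_t(u_t)\ge\ip{z_t}{u_t-s_t}$. So
  the regret against $q$ is at most
  \begin{equation}
    \sum_t\ip{z_t}{y_t-u_t}=\sum_{v,i}q_i^v\rho_i^v\le\sum_v\max_i\rho_i^v.
    \label{eq:split}
  \end{equation}
  Multiply Lemma~\ref{lem:ratio} over the rounds with $V_t\ge v$. Using
  $1+r\le e^r$ and $\ip{x_t^v}{z_t}\le1$, we get
  \[
    \frac1K\le\frac{x_{1,i}^v}{x_{T+1,i}^v}\le\exp(\alpha^2T-\alpha\rho_i^v),
    \qquad\text{that is,}\qquad
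    \rho_i^v\le\frac{\ln K}{\alpha}+\alpha T.\qedhere
  \]
\end{proof}

The choice $\alpha=\sqrt{(\ln K)/T}$ gives $R_T\le2V\sqrt{T\ln K}$. The
original choice $\eta=\sqrt{\ln K/((e-2)T)}$ gives the original bound
$3V\sqrt{T\ln K}$. Indeed, if $T\le9\ln K$ this follows from $R_T\le VT$.
Otherwise $\eta<0.4$, so $\eta\le\alpha\le1.25\eta$, and the constant is at
most $\sqrt{e-2}+1.25/\sqrt{e-2}<3$.

\subsection{Lower bound and optimality}

We prove optimality directly, with integer liquidities, so that the bound
also applies in Section~\ref{sec:int}.

\begin{theorem}
  \label{thm:lower}
  Let $m=\min(T,\lfloor\log_2K\rfloor)$. For every algorithm there is an
  oblivious adversary with liquidities in $\{0,V\}$ such that
  $\E R_T\ge V\sqrt{mT/24}$.
\end{theorem}
\begin{proof}
  Take $V_t=V$ and label $2^m$ of the venues by the vectors
  $b\in\{\pm1\}^m$. Form $m$ blocks of $n=\lfloor T/m\rfloor\ge T/(2m)$
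  rounds. In each round of block $j$, draw a fair sign and give liquidity
  $V$ to the venues whose $b_j$ equals that sign. All other liquidities
  are zero.

  The learner fills at most $Vmn/2$ shares in expectation. The best venue
  fills $\sum_jV(n+|Z_j|)/2$, where $Z_j$ is the sum of the signs in block
  $j$. Since $\E Z_j^2=n$ and $\E Z_j^4\le3n^2$, H\"older's inequality
  $\E Z_j^2\le(\E|Z_j|)^{2/3}(\E Z_j^4)^{1/3}$ gives
  $\E|Z_j|\ge\sqrt{n/3}$. Hence the regret, averaged over the signs, is at
  least $\frac{Vm}{2}\sqrt{n/3}\ge V\sqrt{mT/24}$. Some fixed sequence of
  signs attains at least this average.
\end{proof}

Together with Theorem~\ref{thm:frac} and $R_T\le VT$, this shows that the
minimax fractional regret is of order $V\min(T,\sqrt{T\ln K})$.

\section{Regret for integral allocations}
\label{sec:int}

Allocations must now be integers and, as in \citet{abd}, so are the
liquidities. The difficulty is that after rounding $y_{t,i}$ down we may
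not learn whether $y_{t,i}>s_{t,i}$. An excess of $d\in(0,1)$ is noticed
only with probability $d$. But such an excess also costs only $d$. We
therefore fix a threshold $\gamma$, flag every excess of at least $\gamma$
with the \emph{same} probability $\gamma$, and simply pay for the smaller
ones. A common probability needs no importance weights.

\subsection{Algorithm and upper bound}

One uniform random number does both the rounding and the flagging.

\begin{lemma}[Systematic sampling]
  \label{lem:round}
  Let $y\in[0,\infty)^K$ have an integer sum, let $\theta$ be uniform on
  $[0,1)$, and put
  \[
    \theta_i=(\theta-y_1-\dots-y_{i-1})\bmod1,\qquad
    a_i=\lceil y_i-\theta_i\rceil\in\{\lfloor y_i\rfloor,\lceil y_i\rceil\}.
  \]
  Then each $\theta_i$ is uniform on $[0,1)$, $\sum_ia_i=\sum_iy_i$, and
  $\E(a_i-s)_+=(y_i-s)_+$ for every integer $s$.
\end{lemma}
\begin{proof}
  A shift modulo $1$ preserves the uniform law. We have
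  $a_i=y_i-\theta_i+\theta_{i+1}$ and $\theta_{K+1}=\theta_1$, so the sums
  agree and $\E a_i=y_i$. Finally, $r\mapsto(r-s)_+$ is affine between
  consecutive integers.
\end{proof}

\begin{algorithm}[htb]
\begin{algorithmic}
  \STATE \textbf{Input} $\alpha>0$, $\gamma\in(0,1]$. Start from
  $x_{1,i}^v=1/K$ for all $v,i$.
  \FOR{$t=1,\dots,T$}
  \STATE Round $y_t=\sum_{v\le V_t}x_t^v$ by Lemma~\ref{lem:round} with a
  fresh $\theta$, obtaining $a_t$ and offsets $\theta_{t,i}$. Play $a_t$.
  \STATE Set the flags
  $z_{t,i}=\ind(a_{t,i}>s_{t,i}\text{ and }\theta_{t,i}<\gamma)$.
  \STATE Update the weights as in Algorithm~\ref{alg:frac}.
  \ENDFOR
\end{algorithmic}
\caption{Integral allocations}
\label{alg:int}
\end{algorithm}

The flags are observable, and a round takes $O(VK)$ arithmetic operations.
For $L>0$, we say that the algorithm is \emph{tuned to $L$} if
$\gamma=\min\{1,(V^2L/(K^2T))^{1/3}\}$ and $\alpha=\sqrt{L/(\gamma T)}$.
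In that case
\begin{equation}
  V\Bigl(\frac{L}{\alpha\gamma}+\alpha T\Bigr)+\gamma KT
  =2V\sqrt{TL/\gamma}+\gamma KT
  \le2V\sqrt{TL}+3(VT)^{2/3}(KL)^{1/3}.
  \label{eq:tune}
\end{equation}
We write $\E_t$ for expectation over the rounding in round $t$, given the
past, $V_t$ and $s_t$.

\begin{theorem}
  \label{thm:int}
  Against any adaptive adversary, Algorithm~\ref{alg:int} tuned to
  $L=2\ln K$ has
  \[
    \E R_T\le2V\sqrt{TL}+3(VT)^{2/3}(KL)^{1/3}.
  \]
\end{theorem}
\begin{proof}
  As $s_{t,i}$ is an integer, $a_{t,i}>s_{t,i}$ holds exactly when
  $\theta_{t,i}<y_{t,i}-s_{t,i}$. Hence
  \[
    \E_tz_t=\gamma\lambda_t,\qquad\text{where}\quad
    \lambda_{t,i}=\min\{1,(y_{t,i}-s_{t,i})_+/\gamma\}.
  \]
  We repeat the proof of Theorem~\ref{thm:frac} with $\lambda_t$ in place
  of $z_t$. Let
  $\rho_i^v=\sum_{t:V_t\ge v}\bigl(\ip{x_t^v}{\lambda_t}-\lambda_{t,i}\bigr)$
  and $S=\sum_v\max_i\rho_i^v$.

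  The numbers $(y_{t,i}-s_{t,i})_+$ and $\lambda_{t,i}(y_{t,i}-s_{t,i})$
  are equal unless both lie in $(0,\gamma)$. Thus
  $W_t(y_t)\le\ip{\lambda_t}{y_t-s_t}+\gamma K$. Also
  $W_t(u_t)\ge\ip{\lambda_t}{u_t-s_t}$, because $\lambda_t\in[0,1]^K$. As
  in \eqref{eq:split}, it follows that
  \begin{equation}
    R_T\le S+\gamma KT+N,\qquad\text{where}\quad
    N=\sum_t\bigl[W_t(a_t)-W_t(y_t)\bigr].
    \label{eq:decomp}
  \end{equation}
  By Lemma~\ref{lem:round} each term of $N$ has conditional mean zero.

  The bound in Lemma~\ref{lem:ratio} is affine in $z_t$, so the dependence
  between the flags plays no role, and for $v\le V_t$
  \[
    \E_t\frac{x_{t,i}^v}{x_{t+1,i}^v}
    \le\exp\Bigl(\alpha^2\gamma
    -\alpha\gamma\bigl(\ip{x_t^v}{\lambda_t}-\lambda_{t,i}\bigr)\Bigr).
  \]
  Let $F_t$ be $x_{t,i}^v/x_{t+1,i}^v$ divided by this right-hand side,
  and let $F_t=1$ when $v>V_t$. Then $\E_tF_t\le1$, so
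  $\E\prod_tF_t\le1$. The product telescopes and is at least
  $K^{-1}\exp(\alpha\gamma\rho_i^v-\alpha^2\gamma T)$. Hence
  $\E e^{\alpha\gamma\rho_i^v}\le Ke^{\alpha^2\gamma T}$. By convexity of
  the exponential, and bounding a maximum by a sum,
  \begin{equation}
    \E e^{\alpha\gamma S/V}
    \le\frac1V\sum_{v,i}\E e^{\alpha\gamma\rho_i^v}
    \le K^2e^{\alpha^2\gamma T}.
    \label{eq:mgf}
  \end{equation}
  Jensen's inequality gives $\E S\le V(L/(\alpha\gamma)+\alpha T)$. Now
  apply \eqref{eq:decomp} and \eqref{eq:tune}.
\end{proof}

\subsection{High probability bound}

Inequalities \eqref{eq:decomp} and \eqref{eq:mgf} hold for every $\alpha$
and $\gamma$, and the second already controls the tail of $S$. For the
rounding noise $N$ we use the Hoeffding--Azuma inequality \citep{azuma}:
martingale differences with $|X_t|\le c$ satisfy
$\P\bigl(\sum_{t\le T}X_t>c\sqrt{2T\ln(1/\delta)}\bigr)\le\delta$.

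\begin{theorem}
  \label{thm:prob}
  Let $0<\delta<1$. Against any adaptive adversary,
  Algorithm~\ref{alg:int} tuned to $L=\ln(K^2/\delta)$ satisfies, with
  probability at least $1-2\delta$,
  \[
    R_T\le4V\sqrt{TL}+3(VT)^{2/3}(KL)^{1/3}.
  \]
\end{theorem}
\begin{proof}
  By \eqref{eq:mgf} and Markov's inequality,
  $S\le V(L/(\alpha\gamma)+\alpha T)$ with probability at least
  $1-\delta$. The terms of $N$ lie in $[-V,V]$, so $N\le V\sqrt{2TL}$ with
  probability at least $1-\delta$. Apply \eqref{eq:decomp} and
  \eqref{eq:tune}.
\end{proof}

\noindent\textbf{Comparison with the bounds of \citet{abd}:}
With $\delta=1/(2T)$, Theorem~\ref{thm:prob} gives regret
$\widetilde O(V\sqrt T+(VT)^{2/3}K^{1/3})$ with probability at least
$1-1/T$. This implies the bounds of their Theorem~4 and Corollary~1 for
all $V$, $K$ and $T$.

Their Theorem~3 states expected regret $O(B)$, where
$B=(VTK)^{2/3}(\ln K)^{1/3}$. The second term in Theorem~\ref{thm:int} is
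$O(B/K^{1/3})$, and the first is $O(B)$ when $V^2\ln K=O(K^4T)$. Their
proof needs an exploration rate of at most $1/2$, which for the optimized
rate is the stronger condition $V^2\ln K=O(KT)$. Some condition is
necessary, since $B$ is sublinear in $V$ and the lower bound of
Theorem~\ref{thm:lower} is linear. In fact, as $R_T\le VT$, our first term
can be replaced by $\min(VT,2V\sqrt{TL})$, which is within a constant
factor of that lower bound. So Algorithm~\ref{alg:int} has expected regret
$O(B)$ in every range of parameters in which any algorithm does.

\subsection{Approaching the lower bound for integral allocations}
\label{sec:sqrt}

\citet[Theorem~5]{abd} give a lower bound of order
$\sqrt{TV(K+V\ln K)}$ for integral allocations, and leave open whether it
or their upper bound is loose. We show that their lower bound is attained
up to a factor $O(\sqrt{\ln(KV)})$, at the price of solving a convex
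program in each round.

Give each venue $V$ \emph{slots}, and regard slot $j$ of venue $i$ as
unfilled in round $t$ if $j>s_{t,i}$. Let $\mathcal P$ be the set of
fractional assignments of units to slots, that is, of nonnegative arrays
$P(v,i,j)$ with
\[
  \sum_{i,j}P(v,i,j)=1\ \text{ for each }v,\qquad
  \sum_vP(v,i,j)\le1\ \text{ for each }(i,j).
\]
Let $A_{t,i}=\{(v,i,j):v\le V_t,\ j>s_{t,i}\}$, and write $P(A)$ for the
sum of the entries of $P$ in $A$. Let
$D(P\|Q)=\sum\bigl(P\ln(P/Q)-P+Q\bigr)$, with the sum over all entries.

\begin{algorithm}[htb]
\begin{algorithmic}
  \STATE \textbf{Input} $\eta>0$. Start from $P_1\equiv1/(KV)$.
  \FOR{$t=1,\dots,T$}
  \STATE Set $y_{t,i}=\sum_{v\le V_t}\sum_jP_t(v,i,j)$. Round $y_t$ by
  Lemma~\ref{lem:round} and play the result $a_t$.
  \STATE Observe $w_{t,i}=(a_{t,i}-s_{t,i})_+$ for each $i$.
  \STATE Let $\ell_t$ equal $w_{t,i}/P_t(A_{t,i})$ on $A_{t,i}$ for each
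  $i$ with $w_{t,i}>0$, and $0$ elsewhere.
  \STATE Let $P_{t+1}$ minimize $D(P\,\|\,P_te^{-\eta\ell_t})$ over
  $P\in\mathcal P$.
  \ENDFOR
\end{algorithmic}
\caption{Integral allocations through slots}
\label{alg:slots}
\end{algorithm}

The first $s_{t,i}$ slots of venue $i$ hold mass at most $s_{t,i}$, so
\begin{equation}
  P_t(A_{t,i})\ge(y_{t,i}-s_{t,i})_+=\E_tw_{t,i}.
  \label{eq:slots}
\end{equation}
If $w_{t,i}>0$, then $s_{t,i}$ has been observed and $y_{t,i}>s_{t,i}$.
Thus $\ell_t$ is well defined and can be computed from the feedback.

\begin{theorem}
  \label{thm:sqrt}
  Against any oblivious adversary, Algorithm~\ref{alg:slots} with
  $\eta=\sqrt{2V\ln(KV)/(T(V+K))}$ has
  $\E R_T\le\sqrt{2TV(V+K)\ln(KV)}$.
\end{theorem}
\begin{proof}
  The best comparator $q$ is not random. Let it fill the slots of each
  venue in order: $U(v,i,j)$ is the length of
  $[j-1,j]\cap\bigl[\sum_{v'<v}q_i^{v'},\sum_{v'\le v}q_i^{v'}\bigr]$.
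  Then $U\in\mathcal P$, $U(A_{t,i})=(u_{t,i}-s_{t,i})_+$ and
  $D(U\|P_1)\le V\ln(KV)$.

  Put $Q=P_te^{-\eta\ell_t}$. The minimizer $P_{t+1}$ has positive
  entries, because $\mathcal P$ contains a positive array and $p\ln p$ has
  slope $-\infty$ at $0$. First-order optimality gives
  \[
    D(U\|Q)-D(U\|P_{t+1})=D(P_{t+1}\|Q)+\ip{\ln(P_{t+1}/Q)}{U-P_{t+1}}\ge0.
  \]
  Since $e^{-r}\le1-r+r^2/2$ for $r\ge0$, we obtain
  \begin{equation}
    D(U\|P_{t+1})\le D(U\|Q)
    \le D(U\|P_t)+\eta\ip{\ell_t}{U-P_t}+\frac{\eta^2}{2}\ip{\ell_t^2}{P_t}.
    \label{eq:md}
  \end{equation}
  By construction $\ip{\ell_t}{P_t}=W_t(a_t)$. Next use \eqref{eq:slots}
  and $w_{t,i}\le\lceil y_{t,i}\rceil$. With sums over the venues where
  $y_{t,i}>s_{t,i}$,
  \[
    \E_t\ip{\ell_t}{U}
    =\sum_i\frac{\E_tw_{t,i}}{P_t(A_{t,i})}\,U(A_{t,i})\le W_t(u_t),
    \qquad
    \E_t\ip{\ell_t^2}{P_t}
    =\sum_i\frac{\E_tw_{t,i}^2}{P_t(A_{t,i})}
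    \le\sum_i\lceil y_{t,i}\rceil\le V+K.
  \]
  Summing \eqref{eq:md} over $t$ and taking expectations gives
  $\E R_T\le V\ln(KV)/\eta+\eta T(V+K)/2$, which is the stated bound.
\end{proof}

\end{document}
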